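# The Cost of the Realizability Transformation in Horn Clause Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Komendantskaya read Horn clauses as types of Howard's System **H**. Their realizability transformation records proofs in an extra argument and preserves provability. We determine its effect on the size of proofs, measured by their λ-terms (*evidence*). Over any fixed transformed program, evidence of size $n$ can only prove atoms whose extra argument has height $2^{2^{O(n)}}$, and a two-clause program attains this bound. The upper bound comes from a degree argument in algebraic geometry, and allows arbitrary cuts, terms and quantifier inferences. It follows that, for one fixed five-clause program, the transformation enlarges the shortest evidence non-elementarily. Finally, when the program is part of the input, no sound proof system with elementary-time checking simulates evidence with elementary overhead.

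## 1. Introduction

Structural resolution alternates term matching with unification. Fu and Komendantskaya [FK16] show that it agrees with SLD-resolution when clause heads do not overlap and term matching terminates. They enforce both conditions by a *realizability transformation* $F$, which gives each predicate an extra argument holding a proof of the atom.

They justify $F$ in System **H**, where proofs are λ-terms called *evidence*. Their preservation theorem first normalises the evidence and then types the normal form over the transformed program. Normalisation can be very expensive. Put $T_0=0$ and $T_{n+1}=2^{T_n}$. A function is *elementary* if a tower of exponentials of fixed height bounds it, so $T_n$ is not elementary.

**Example 1.** Here is a program and its transform:

$$\Phi:\quad \kappa_0:\ \Rightarrow P,\qquad \kappa_1: P\Rightarrow P$$

$$F(\Phi):\quad \kappa_0:\ \Rightarrow P(0),\qquad \kappa_1: P(x)\Rightarrow P(S(x)).$$

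Let $\mathsf{twice}=\lambda g.\lambda a.\,g\,(g\,a)$. The evidence $\mathsf{twice}\cdots\mathsf{twice}\ \kappa_1\,\kappa_0$, with $n$ copies of $\mathsf{twice}$, proves $P$. Its normal form applies $\kappa_1$ exactly $T_{n+1}$ times, and the preservation theorem supplies this normal form as evidence for $P(S^{T_{n+1}}(0))$.

Could a better preservation theorem avoid normalisation? A large extra argument does not by itself rule this out, because terms occur only in types and contribute nothing to the size of evidence. One could also record a different proof, or use a different transformation.

We show that none of this helps in general. Our main result determines how much compression System **H** retains after the transformation. The table gives the worst-case length of a shortest SLD-refutation of an atom with evidence of size $n$. Each upper bound holds for every fixed program in the class, and each lower bound is attained by one fixed program.

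| Program | Refutation length |
|---|---|
| arbitrary | non-elementary [Sta79, Ore79] |
| $F(\Phi)$ | $2^{2^{2^{\Theta(n)}}}$ |
| $F(\Phi)$, at most one body atom per clause | $2^{2^{\Theta(n)}}$ |

The sections are arranged as follows.

- Section 2 defines *measured* programs, a class containing every $F(\Phi)$.
- Section 3 proves a doubly exponential bound on the height of the extra argument in measured programs (Theorem 1).
- Section 4 shows that the bound is attained (Theorem 2), which gives the table.
- Section 5 deduces that $F$ enlarges shortest evidence non-elementarily (Theorem 3).
- Section 6 shows that, for varying programs, evidence can be non-elementarily shorter than the proofs of any sound system with elementary-time checking (Theorem 4). Hence no elementary-time translation into measured programs avoids the blow-up.

Sections 7 and 8 discuss earlier work and remaining questions.

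## 2. Evidence and Measured Programs

Formulas are $G::=A\mid G\Rightarrow G'\mid\forall x.G$, where $A$ is a first-order atom. They are identified up to renaming of bound variables. A *program* is a finite set of named closed Horn clauses, whose quantifiers we omit. It is *binary* if each clause has at most one body atom. Evidence is $e::=\kappa\mid a\mid e\,e'\mid\lambda a.e$.

We write $|\cdot|$ for the number of nodes of an expression or program, and $\mathrm{ht}(t)$ for the height of a ground term. Constants have height 1.

**Definition 1 (System H).** Fix a program $\Phi$, and let $\Gamma$ range over lists of assumptions $a:G$.

- *Axiom* and *Var*: $\Gamma\vdash\kappa:G$ for $(\kappa:G)\in\Phi$, and $\Gamma\vdash a:G$ for $(a:G)\in\Gamma$.
- *App*: from $\Gamma\vdash e:G\Rightarrow G'$ and $\Gamma\vdash e':G$ infer $\Gamma\vdash e\,e':G'$.
- *Abs*: from $\Gamma,a:G\vdash e:G'$ infer $\Gamma\vdash\lambda a.e:G\Rightarrow G'$.
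- *Inst*: from $\Gamma\vdash e:\forall x.G$ infer $\Gamma\vdash e:[t/x]G$.
- *Gen*: from $\Gamma\vdash e:G$ infer $\Gamma\vdash e:\forall x.G$, provided $x$ is not free in $\Gamma$.

When $\Gamma$ is empty we write $\Phi\vdash e:G$.

The usual proviso on Gen is not printed in [FK16]. It is needed, since otherwise $\lambda a.a$ would have type $P(x)\Rightarrow\forall x.P(x)$.

A *proof tree* is a finite tree of atoms in which each node and its children form an instance of a clause. By the lifting lemma [Llo87], a proof tree with $k$ nodes gives an SLD-refutation with $k$ steps.

Write $A[t]$ for the atom $A$ with an additional last argument $t$. The transformation $F$ replaces each clause $\kappa:A_1,\dots,A_m\Rightarrow B$ by

$$\kappa: A_1[y_1],\dots,A_m[y_m]\Rightarrow B[K_\kappa(y_1,\dots,y_m)],$$

where the $y_i$ are fresh and distinct and $K_\kappa$ is a new function symbol.

**Definition 2 (Measured program).** A program is *measured* if every clause has the form $A_1[y_1],\dots,A_m[y_m]\Rightarrow B[s]$, where the $y_i$ are variables, not necessarily distinct, and $s$ is a non-variable term whose variables are exactly $y_1,\dots,y_m$.

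This covers $F(\Phi)$, and also the decreasing counter with which [FK16, Section 6] compares $F$.

**Lemma 1.**

1. If $\Phi\vdash e:A$, then $A$ has a proof tree.
2. If $A[t]$ has a proof tree in a measured program, then $t$ is ground and the tree has height at most $\mathrm{ht}(t)$.

*Proof.* The rules of **H** are sound in every first-order structure. For (1), use the structure of all terms in which an atom holds exactly when it has a proof tree. Part (2) follows by induction on the tree. ∎

## 3. A Doubly Exponential Upper Bound

Fix a measured program $\Psi$ and a derivation of $\Psi\vdash e:A[t]$, with the bound variables of $e$ distinct. Put $n=|\Psi|\cdot|e|$. In this section the constants in $O(\cdot)$ are absolute.

The derivation may contain arbitrarily large terms and arbitrarily long blocks of quantifiers. We will interpret terms as affine functions, so that a block becomes a linear subspace of bounded dimension. The derivation then becomes a solution of a small system of polynomial equations.

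### 3.1 Shapes

Each node $u$ of $e$ has two associated judgements. The first, $J_u^-=(\Gamma_u\vdash u:G_u^-)$, concludes the Axiom, Var, App or Abs rule for $u$. The second, $J_u^+=(\Gamma_u\vdash u:G_u^+)$, ends the possibly empty sequence of Gen and Inst rules that follows.

**Lemma 2.** Write $G_u^-=\forall X.G$ and $G_u^+=\forall Y.G'$, where $G,G'$ do not begin with a quantifier and no variable of the lists $X,Y$ is free in $\Gamma_u$. Then $G'=\theta G$ for a substitution $\theta$ that fixes the free variables of $\Gamma_u$.

*Proof.* Use induction on the sequence of rules. Gen only lengthens the prefix, by a variable that is not free in $\Gamma_u$. Inst, or a renaming of the prefix, substitutes for variables that are not free in $\Gamma_u$. ∎

Take a simple-type unknown $\tau_u$ for every node and $\tau_a$ for every evidence variable. Let $o$ be a base type, and impose the following equations:

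- $\tau_u=\tau_a$ if $u$ is an occurrence of $a$;
- $\tau_u=\tau_a\to\tau_v$ if $u=\lambda a.v$;
- $\tau_v=\tau_w\to\tau_u$ if $u=v\,w$;
- $\tau_u=o\to\cdots\to o$, with $m$ arrows, if $u$ names a clause with $m$ body atoms;
- $\tau_e=o$.

Erasing the quantifiers of our derivation and replacing all atoms by $o$ solves these equations. They have total size $O(n)$, so the types in their most general solution have size $2^{O(n)}$. In that solution, call $\tau_u$ the *shape* of $G_u^\pm$, and $\tau_a$ the shape of the assumption $a$.

The erasure of each formula is an instance of its shape. Thus each position of the shape determines a subformula, together with the possibly empty *prefix* of quantifiers immediately before it. An atom occurrence is *visible* if the shape has $o$ at its position. There is a bound $D=2^{O(n)}$ on the total number of positions in the shapes of any one judgement $J_u^\pm$.

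### 3.2 Frames

For $\xi\in\mathbb C$, let term variables range over $\mathbb C$, and interpret every function symbol by

$$[\![K(t_1,\dots,t_m)]\!]=\xi\,\bigl(1+[\![t_1]\!]+\dots+[\![t_m]\!]\bigr).$$

For fixed $\xi$, each term is an affine function of its variables. The term $t$ is ground by Lemma 1, so its value is a polynomial $p_t(\xi)$. All coefficients in its recursive definition are nonnegative, and hence

$$\deg p_t=\mathrm{ht}(t).$$

Give each visible atom of a judgement one complex coordinate. The judgements $J_u^-$ and $J_u^+$ have the same coordinates.

**Definition 3 (Frame).** A *frame* assigns

- to each judgement $J_u^\pm$, a nonempty affine subspace $U_u^\pm$ of its coordinate space;
- to each position $\alpha$ in the shape of each formula of that judgement, a linear subspace $W_\alpha$ of the space of coordinates at or below $\alpha$.

Write $W_u^\pm$ for the subspace at the root of $G_u^\pm$, extended by zeros on $\Gamma_u$. The frame is *correct for* $\xi$ if each assumption carries the same subspaces in all contexts containing it, and the following hold at every node $u$.

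1. If $u$ names the clause $A_1[y_1],\dots,A_m[y_m]\Rightarrow B[s]$, the subspaces of $G_u^-$ strictly below the root are zero. Every vector of $U_u^-+W_u^-$, restricted to $G_u^-$, equals $(y_1,\dots,y_m,[\![s]\!])$ for some values of the variables.
2. If $u$ is an occurrence of $a$, then $G_u^-$ and the assumption $a$ carry the same subspaces, and their coordinates are equal on $U_u^-$.
3. If $u=\lambda a.v$, then $W_u^-=0$, and the two sides of $G_u^-$ carry the subspaces of $a$ and of $G_v^+$. Also $U_u^-\subseteq U_v^+$, with corresponding coordinates identified.
4. If $u=v\,w$, the two sides of $G_v^+$ carry the subspaces of $G_w^+$ and of $G_u^-$. Also $U_u^-\subseteq\pi(U_v^+)$ and $\pi'(U_v^+)\subseteq U_w^+$, where $\pi$ drops the coordinates of the left side of $G_v^+$ and $\pi'$ drops those of the right side.
5. The formulas $G_u^-$ and $G_u^+$ carry the same subspaces strictly below the root, and $U_u^++W_u^+\subseteq U_u^-+W_u^-$.

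The final judgement has one coordinate, so $U_e^+\subseteq\mathbb C$.

**Lemma 3.** For every $\xi$ there is a correct frame with $U_e^+=\{p_t(\xi)\}$.

*Proof.* Rename bound term variables apart. The *value* of a visible atom is the value of its last argument, or 0 if it has no arguments. Let $U_u^\pm$ consist of the value vectors obtained by setting the bound variables to 0 and letting the free variables range over $\mathbb C$. Let $W_\alpha$ be spanned by the coefficient vectors of the variables in the prefix at $\alpha$.

These subspaces depend only on a formula and its shape, so copies of a formula carry the same subspaces. Condition 1 follows from the form of the clause. The remaining parts of conditions 2–4 follow by using one assignment to the free variables in all the judgements concerned.

For condition 5, take $G$ and $\theta$ from Lemma 2. Capture-avoiding substitution does not change the coefficients of variables bound inside $G$, so the subspaces below the root agree. Set those variables, and the bound variables of $\Gamma_u$, to 0. Then $U_u^-+W_u^-$ is the set of all value vectors of $(\Gamma_u,G)$. Similarly, $U_u^++W_u^+$ is the set of all value vectors of $(\Gamma_u,\theta G)=\theta(\Gamma_u,G)$. The second set is contained in the first. ∎

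**Lemma 4.** In every frame correct for $\xi$, the set $U_e^+$ is contained in the subring $\mathbb Z[\xi]$ of $\mathbb C$.

*Proof.* Define by recursion on the shape when a vector $\mathbf s$ *satisfies* a position $\alpha$. The requirement is that, for every $\mathbf w\in W_\alpha$:

- if $\alpha$ holds $o$, the coordinate of $\mathbf s+\mathbf w$ at $\alpha$ lies in $\mathbb Z[\xi]$;
- if $\alpha$ holds an arrow and $\mathbf s+\mathbf w$ satisfies its left child, then $\mathbf s+\mathbf w$ satisfies its right child.

A position holding a type variable is always satisfied. A formula is satisfied when its root is. Call $J_u^\pm$ *valid* if every vector of $U_u^\pm$ that satisfies the assumptions also satisfies $G_u^\pm$. We prove validity by induction on the derivation.

- *Axiom.* The ring $\mathbb Z[\xi]$ is closed under the interpretation of each function symbol, and all variables of $s$ are among the $y_i$. Apply condition 1.
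- *Var and Abs.* These are immediate from conditions 2 and 3.
- *App.* Let $\mathbf s\in U_u^-$ satisfy $\Gamma_u$, and extend it to $\mathbf s'\in U_v^+$. Since $\pi'(\mathbf s')\in U_w^+$, validity of $J_w^+$ shows that $\mathbf s'$ satisfies the left side of $G_v^+$. Validity of $J_v^+$, with $\mathbf w=0$, gives the right side.
- *From $J_u^-$ to $J_u^+$.* Let $\mathbf s\in U_u^+$ satisfy $\Gamma_u$, and let $\mathbf w\in W_u^+$. By condition 5, $\mathbf s+\mathbf w=\mathbf s'+\mathbf w'$ with $\mathbf s'\in U_u^-$ and $\mathbf w'\in W_u^-$. The vectors $\mathbf s$ and $\mathbf s'$ agree on $\Gamma_u$, so $\mathbf s'$ satisfies $G_u^-$. The requirement for $\mathbf s'+\mathbf w'$ is exactly the one needed for $\mathbf s+\mathbf w$.

Validity of $J_e^+$, with $\mathbf w=0$, gives the claim. ∎

### 3.3 The Degree Bound

The *degree* of an algebraic set is the sum of the degrees of its irreducible components. We use three standard facts over $\mathbb C$; for the first two see [Hei83].

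- A set defined by $E$ equations of degree at most $d$ has degree at most $d^E$ (Bézout's inequality).
- The Zariski closure of a linear projection of an algebraic set has degree at most that of the set.
- If such a projection is dense in the target space, it contains a nonempty Zariski-open set (Chevalley).

**Theorem 1 (Height bound).** There is an absolute constant $c$ such that, if $\Psi$ is measured and $\Psi\vdash e:A[t]$, then

$$\mathrm{ht}(t)\le 2^{2^{c\,|\Psi|\,|e|}}.$$

*Proof.* Describe each linear subspace of a frame by $D$ spanning vectors, and each affine subspace by a base point and $D$ spanning vectors. Treat all their entries, and $\xi$, as unknowns.

The conditions of Definition 3 are of two kinds. The first is an inclusion between spaces formed by sums and coordinate projections; an equality counts as two inclusions. Such an inclusion is expressed by quadratic equations with additional unknowns:

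$$\mathbf a+\operatorname{im}M\subseteq\mathbf b+\operatorname{im}M'\iff\exists\,\mathbf c,C.\ \ \mathbf a-\mathbf b=M'\mathbf c\ \text{ and }\ M=M'C.$$

The second kind says that a space satisfies given affine equations, whose coefficients are polynomials in $\xi$ of degree at most $|\Psi|$. It suffices to impose these at the base point and at its translates by the spanning vectors.

We obtain $E=(nD)^{O(1)}=2^{O(n)}$ equations of degree at most $|\Psi|+1$. Project their solution set to the coordinates $(\xi,y)$, where $y$ is the base point of $U_e^+$. Call the image $Z\subseteq\mathbb C^2$.

By Lemma 4, $Z$ meets each vertical line in a countable set. A nonempty Zariski-open set contains all but finitely many points of some vertical line. Hence $Z$ is not dense, and its closure has dimension at most one.

By Lemma 3, $Z$ contains the irreducible curve $y=p_t(\xi)$. This curve is therefore a component of the closure, and its degree is $\mathrm{ht}(t)$. Thus $\mathrm{ht}(t)\le(|\Psi|+1)^E=2^{2^{O(n)}}$. ∎

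## 4. The Bound Is Attained

We use the program $F(\Phi)$ of Example 1. Write $x+i$ for $S^i(x)$, and $i$ for $0+i$. Repeated doubling proves $P(2^n)$ with evidence of size $O(n)$. To gain a second exponential, we place exponentially many doubling lemmas in one formula and prove them one after another with the same evidence.

Fix $n\ge1$, and put $m=2^n$, $N=2^{m-1}$ and $R=P(N)$. As in Friedman's translation [Fri78], the goal plays the role of falsity:

$$\neg G:=G\Rightarrow R,\qquad G\wedge G':=\neg(G\Rightarrow\neg G').$$

When $G$ and $G'$ are negations, the following terms have the usual types for introducing and eliminating $G\wedge G'$:

$$\mathsf{pair}=\lambda a\,b\,k.\,k\,a\,b,\qquad\mathsf{fst}=\lambda p\,k.\,p\,(\lambda a\,b.\,a\,k),\qquad\mathsf{snd}=\lambda p\,k.\,p\,(\lambda a\,b.\,b\,k).$$

A *cell* is a pair of terms $(z,x)$. Put

$$B_0(z,x):=\neg\neg\bigl(\neg P(x)\Rightarrow\neg P(z)\bigr).$$

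Informally, the cell asserts $P(x)$ when its flag $z$ is $0$, and asserts nothing when its flag is $N$. We have

$$\begin{aligned}
\mathsf{off}&=\lambda k.\,k\,(\lambda a\,r.\,r)&&:\ B_0(N,x),\\
\mathsf{zero}&=\lambda k.\,k\,(\lambda a\,b.\,a\,\kappa_0)&&:\ B_0(z,0),\\
\mathsf{succ}&=\lambda p\,k.\,p\,(\lambda g.\,k\,(\lambda a.\,g\,(\lambda b.\,a\,(\kappa_1 b))))&&:\ B_0(z,x)\Rightarrow B_0(z,x+1),\\
\mathsf{done}&=\lambda p.\,p\,(\lambda g.\,g\,(\lambda r.r)\,\kappa_0)&&:\ B_0(0,N)\Rightarrow R.
\end{aligned}$$

Here and below, the free term variables in the type of closed evidence can be generalised. For a list of $2^{j+1}$ cells, use the even–odd layout of Braun trees:

$$B_{j+1}(c_0,c_1,c_2,\dots):=B_j(c_0,c_2,\dots)\wedge B_j(c_1,c_3,\dots).$$

Every $B_j$ is a negation.

**Lemma 5.** For $l=2^j$ there is closed evidence of size $O(j+1)$ with the following types:

$$\begin{aligned}
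\mathsf{first}_j&:B_j(c_0,\dots,c_{l-1})\Rightarrow B_0(c_0),\\
\mathsf{last}_j&:B_j(c_0,\dots,c_{l-1})\Rightarrow B_0(c_{l-1}),\\
\mathsf{snoc}_j&:B_j(c_0,\dots,c_{l-1})\Rightarrow B_0(c_l)\Rightarrow B_j(c_1,\dots,c_l),\\
\mathsf{cons}_j&:B_0(c_0)\Rightarrow B_j(c_1,\dots,c_l)\Rightarrow B_j(c_0,\dots,c_{l-1}).
\end{aligned}$$

*Proof.* For $j=0$, each term returns one of its arguments. Shifting a list by one place exchanges its even and odd positions, so we can take

$$\begin{aligned}
\mathsf{first}_{j+1}&=\lambda p.\,\mathsf{first}_j(\mathsf{fst}\,p),\\
\mathsf{last}_{j+1}&=\lambda p.\,\mathsf{last}_j(\mathsf{snd}\,p),\\
\mathsf{snoc}_{j+1}&=\lambda p\,a.\,\mathsf{pair}\,(\mathsf{snd}\,p)\,(\mathsf{snoc}_j\,(\mathsf{fst}\,p)\,a),\\
\mathsf{cons}_{j+1}&=\lambda a\,p.\,\mathsf{pair}\,(\mathsf{cons}_j\,a\,(\mathsf{snd}\,p))\,(\mathsf{fst}\,p).
\end{aligned}$$

Each definition uses its predecessor once. ∎

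**Theorem 2 (Tightness).** Over the program $F(\Phi)$ of Example 1, the atom $P(S^N(0))$ with $N=2^{2^n-1}$ has evidence of size $O(n)$.

*Proof.* Write $B(\bar z;\bar x)$ for $B_n((z_0,x_0),\dots,(z_{m-1},x_{m-1}))$, and define

$$I(\bar z):=\forall\bar x.\ B(\bar z;\bar x)\Rightarrow B(\bar z;\ x_0+2^0,\ x_1+2^1,\ \dots,\ x_{m-1}+2^{m-1}).$$

We write $g^n(a)$ for the nested application $g(g(\cdots(g\,a)))$.

*All flags equal to $N$.* For every $j$, the term $\mathsf{dup}=\lambda a.\,\mathsf{pair}\,a\,a$ turns a proof of $\forall\bar x.B_j((N,x_0),(N,x_1),\dots)$ into a proof of the same statement for $j+1$. Hence $\mathsf{dup}^n(\mathsf{off})$ proves $\forall\bar x.B(\bar N;\bar x)$, and

$$\mathsf{base}=\lambda p.\,\mathsf{dup}^n(\mathsf{off})\ :\ I(N,\dots,N).$$

Similarly, $\mathsf{dup}^n(\mathsf{zero})$ proves $B(\bar0;\bar0)$.

*Shifting the flags.* Let $\delta\bar z=(0,z_0,\dots,z_{m-2})$. We claim that

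$$\mathsf{step}=\lambda f\,p.\ \mathsf{cons}_n\,(\mathsf{succ}\,(\mathsf{first}_n\,p))\,\bigl(f\,(f\,(\mathsf{snoc}_n\,p\ \mathsf{zero}))\bigr)$$

has type $\forall\bar z.\,I(\bar z)\Rightarrow I(\delta\bar z)$. Assume $f:I(\bar z)$ and $p:B(\delta\bar z;\bar x)$. Appending the cell $(z_{m-1},0)$ with $\mathsf{snoc}_n$ gives $B(\bar z;x_1,\dots,x_{m-1},0)$. Two applications of $f$ give

$$B(\bar z;\ x_1+2^1,\ \dots,\ x_{m-1}+2^{m-1},\ 2^m).$$

Then $\mathsf{cons}_n$ prepends $(0,x_0+1)$ and drops the last cell, which gives the conclusion required by $I(\delta\bar z)$. Once $p$ is abstracted, $\bar x$ is not free in the assumptions and can be generalised. This proves the claim.

*Iteration.* If $g$ proves $\forall\bar z.\,I(\bar z)\Rightarrow I(\delta^i\bar z)$, then $\mathsf{twice}\ g$ proves the same formula with $2i$ in place of $i$. Since $\delta^m\bar z=\bar0$, the term $\mathsf{twice}^n(\mathsf{step})\ \mathsf{base}$ proves $I(\bar0)$. Applied to a proof of $B(\bar0;\bar0)$, it yields a list whose last cell is $(0,N)$. Therefore

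$$\mathsf{done}\,\Bigl(\mathsf{last}_n\bigl(\mathsf{twice}^n(\mathsf{step})\ \ \mathsf{base}\ \ \mathsf{dup}^n(\mathsf{zero})\bigr)\Bigr)\ :\ R.$$

This evidence has size $O(n)$. ∎

**Corollary 1.** Fix $\Phi$. An atom with evidence of size $n$ over $F(\Phi)$ has an SLD-refutation of length $2^{2^{2^{O(n)}}}$, and of length $2^{2^{O(n)}}$ if $\Phi$ is binary. Up to the constant in the top exponent, each bound is attained by a two-clause program.

*Proof.* Theorem 1 and Lemma 1 bound the height of a proof tree, and $\Phi$ bounds its branching. This gives both upper bounds.

Every refutation of the atom in Theorem 2 has $N+1$ steps, which settles the binary case. For the general case, replace $\kappa_1$ in $\Phi$ by $\kappa:P,P\Rightarrow P$. Repeat the construction with $x+1:=K_\kappa(x,x)$, using $\lambda a.\,\kappa\,a\,a$ in place of $\kappa_1$. The resulting atom contains a complete binary tree, and every refutation of it has $2^{N+1}-1$ steps. ∎

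## 5. A Non-Elementary Cost

We now combine Theorem 1 with Orevkov's short proofs of large computations [Ore79]. The following clauses are a continuation-passing version of his example:

$$\begin{aligned}
\kappa_1&:Ret(k,S(x))\Rightarrow Add(0,x,k),\\
\kappa_2&:Add(v,x,Then(v,k))\Rightarrow Add(S(v),x,k),\\
\kappa_3&:Add(v,x,k)\Rightarrow Ret(Then(v,k),x),\\
\kappa_4&:Add(v,0,k)\Rightarrow Ret(Exp(k),v).
\end{aligned}$$

Put $A_n=Ret(Exp^n(Halt),0)$ for $n\ge1$.

**Lemma 6.** Let $\Phi$ consist of $\kappa_1,\dots,\kappa_4$ and further clauses, each of whose heads is $Ret(Halt,v)$ or uses a new predicate.

1. Every proof tree of $A_n$ begins with a path of at least $T_n$ nodes that leads to $Ret(Halt,T_n)$.
2. Let $Good_0(v)$ be a formula with no other free variables. Suppose there is evidence
$$z_0:Good_0(0),\quad s_0:\forall v.\,Good_0(v)\Rightarrow Good_0(S(v)),\quad r_0:\forall v.\,Good_0(v)\Rightarrow Ret(Halt,v).$$
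Then $A_n$ has evidence of size $O(n+|z_0|+|s_0|+|r_0|)$.

*Proof.* (1) Until $Ret(Halt,\cdot)$ is reached, each ground atom determines its clause and its premise. By induction on the numeral $v$, the atom $Add(v,x,k)$ leads to $Ret(k,x+2^v)$, using $\kappa_1$ exactly $2^v$ times. So $Ret(Exp(k),v)$ leads to $Ret(k,2^v)$ in at least $2^v$ steps. Apply this $n$ times.

(2) Define

$$\begin{aligned}
Cont_j(k)&:=\forall x.\ Good_j(x)\Rightarrow Ret(k,x),\\
Good_{j+1}(v)&:=\forall x\,k.\ Good_j(x)\Rightarrow Cont_j(k)\Rightarrow Add(v,x,k).
\end{aligned}$$

By induction on $j$ we have the typings

$$\begin{aligned}
z_{j+1}&=\lambda a\,c.\,\kappa_1\,(c\,(s_j\,a))&&:\ Good_{j+1}(0),\\
s_{j+1}&=\lambda f\,a\,c.\,\kappa_2\,(f\,a\,(\lambda b.\,\kappa_3\,(f\,b\,c)))&&:\ \forall v.\,Good_{j+1}(v)\Rightarrow Good_{j+1}(S(v)),\\
r_{j+1}&=\lambda f.\,\kappa_4\,(f\,z_j\,r_j)&&:\ Cont_{j+1}(Exp^{j+1}(Halt)).
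\end{aligned}$$

Then $r_n\,z_n$ proves $A_n$ and has the stated size. ∎

**Theorem 3 (Cost of the transformation).** Let $\Phi$ consist of $\kappa_1,\dots,\kappa_4$ and the fact $\kappa_5:\ \Rightarrow Ret(Halt,v)$. Over $\Phi$, the atom $A_n$ has evidence of size $O(n)$. Over $F(\Phi)$, all evidence for any atom $A_n[t]$ has size $\Omega(T_{n-2})$. The same holds for every measured program that becomes $\Phi$ when its last arguments are deleted.

*Proof.* For the first claim, apply Lemma 6(2) with $Good_0(v)=Ret(Halt,v)$, $z_0=\kappa_5$, $s_0=\lambda a.\kappa_5$ and $r_0=\lambda a.a$.

Now let $\Psi$ be such a measured program, and suppose $\Psi\vdash e:A_n[t]$. Deleting last arguments turns a proof tree of $A_n[t]$ into one of $A_n$. Lemmas 1 and 6(1) give

$$\mathrm{ht}(t)\ge T_n=2^{2^{T_{n-2}}}.$$

By Theorem 1, $c\,|\Psi|\,|e|\ge T_{n-2}$. ∎

### 5.1 Discussion

The program in Theorem 3 is binary and non-overlapping, and it has no existential variables. The blow-up therefore occurs even when there is no search and each atom has at most one proof tree.

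The theorem also shows that the normalisation in [FK16] is nearly optimal. The unique proof tree of $A_n$ gives normal evidence of size $O(T_n)$. After the transformation, no other evidence can save more than two levels of that tower, up to a constant factor.

## 6. Evidence and Checkable Proofs

A different transformation might change the predicates and clauses altogether. To rule this out, we compare evidence with arbitrary proof systems.

**Definition 4 (Checker).** A *checker* is an elementary-time algorithm whose input is a program $\Phi$, a ground atom $A$ and a string called a certificate. It is *sound* if it accepts only when $A$ has a proof tree in $\Phi$.

SLD-refutations, fully written derivations in **H**, and classical sequent proofs with cut all have sound checkers. We will construct short evidence whose types contain the outcome of a non-elementary computation.

### 6.1 Bounded Machines

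A *machine* has a finite alphabet $\Sigma$ and a finite set of states $Q$, including a state $\mathit{in}$ and some exit states. A configuration is a triple $(l,q,r)$, where $l,r\in\Sigma^*$ list the cells to the left and right of the head, from the head outwards. Each non-exit state $q$ has either

- one rule $(al,q,r)\to(l,q',br)$ for each $a\in\Sigma$, or
- one rule $(l,q,br)\to(al,q',r)$ for each $b\in\Sigma$.

A run stops at an exit state, or when the side to be read is empty. The machine is *bounded* if one number bounds the lengths of all runs from all configurations, including those that are not reachable from $\mathit{in}$.

**Lemma 7.** There are a language $L$, not decidable in elementary time, and a constant $c_0$ with the following property. Given a word $w$, put $k=|w|+c_0$. In elementary time one can construct a bounded machine with exits $\mathit{acc}$ and $\mathit{rej}$ such that, whenever $|r|\ge2T_k$, the run from $(\varepsilon,\mathit{in},r)$ ends in some $(\varepsilon,\mathit{acc},r')$ if $w\in L$, and in some $(\varepsilon,\mathit{rej},r')$ otherwise.

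*Proof.* A *sweep* of length $m$ crosses $m$ consecutive cells in one direction and rewrites their data with a given letter-to-letter finite transducer. Its exit state records the last state of the transducer.

We claim that, for $k\ge1$, each sweep of length $T_k$ is performed by a bounded machine. This machine uses $k-1$ extra binary tracks, whose initial contents are irrelevant. Besides the swept cells, it visits only cells among the next $T_k$ to their right.

For $k=1$, one step suffices. For $k+1$, keep a counter of $T_k$ bits on a new track, immediately to the right of the head. With two sweeps of length $T_k$ we can zero the counter, or increment it and detect overflow, and return the head to its place. We can also cross one cell, apply the transducer to it, and carry the counter along:

- To move right, cross the cell and remember its counter bit. Sweep right, shifting the bits by one place, and sweep back.
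- To move left, sweep right and then sweep back, shifting the bits. Cross the next cell and write the remaining bit there.

The machine zeroes the counter and repeats "cross one cell, then increment" until overflow. It crosses exactly $2^{T_k}=T_{k+1}$ cells and visits at most $2T_k\le T_{k+1}$ further cells.

For boundedness, start in any configuration. Extending the tape can only lengthen the run, so assume that it never runs out. By induction, a shorter sweep already in progress ends in bounded time, although its result may be meaningless. After boundedly many further steps the machine exits or reaches the start of its loop. From then on every shorter sweep starts in its own initial state and behaves correctly. Any $T_k$ bits form a valid counter value, so overflow occurs within $T_{k+1}$ rounds. This proves the claim.

By the time hierarchy theorem, some non-elementary language $L$ is decided by a Turing machine with one one-way infinite tape in fewer than $T_{|w|+c_0}$ steps, for a constant $c_0\ge2$. Using sweeps of length $T_k$, write its initial configuration on a data track and zero a counter on another track. Repeat "simulate one step, unless halted, then increment" until overflow. Finally, sweep right and back to read the verdict.

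This machine is bounded by the same argument, and it visits at most $2T_k$ cells. Each level of the construction multiplies the numbers of states and letters by a constant, so the machine is constructed in time $2^{O(k)}$. ∎

### 6.2 From Machines to Programs

Fix $w$, its machine and $k=|w|+c_0$. Say that $(p,a)$ is *linked* to $(q,b)$ if a rule takes $(al,p,r)$ to $(l,q,br)$, or takes $(l,q,br)$ to $(al,p,r)$.

Take variables $x_{q,a}$, $z_{q,b}$ and $y_q$, and identify $x_{p,a}$ with $z_{q,b}$ whenever the pairs are linked. Replace $y_{\mathit{in}}$ by a constant $Yes$, and $y_{\mathit{rej}}$ by a constant $No$. Form the $Q$-indexed tuples

$$\bar h=\bigl(Node(y_q,(x_{q,a})_{a\in\Sigma})\bigr)_{q\in Q},\qquad\bar z_b=(z_{q,b})_{q\in Q}.$$

Let $\bar u$ be a $Q$-indexed tuple of distinct variables. The program $\Phi_w$ consists of $\kappa_1,\dots,\kappa_4$ and

$$\begin{aligned}
\kappa_5&:Ok(v,\bar u)\Rightarrow Ret(Halt,v),\\
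\kappa_6&:\ \Rightarrow Ok(0,\bar u),\\
\kappa_7&:\bigl(Ok(v,\bar z_b)\bigr)_{b\in\Sigma}\Rightarrow Ok(S(v),\bar h).
\end{aligned}$$

**Lemma 8.** If $w\notin L$, then $A_{k+2}$ has no proof tree in $\Phi_w$.

*Proof.* Otherwise, by Lemma 6(1), some atom $Ok(T_{k+2},\bar t^{\,\varepsilon})$ has a proof tree. Index its tuples by words, letting $\bar t^{\,br}$ be the tuple in the premise for $b$ of the node with tuple $\bar t^{\,r}$. When $|r|<T_{k+2}$, this node uses $\kappa_7$.

Define a partial operation on terms by $t\cdot\varepsilon=t$ and $Node(y,(t_a)_a)\cdot al=t_a\cdot l$. If $(p,a)$ is linked to $(q,b)$, the identification of variables gives $t_p^r\cdot a=t_q^{br}$. So the partial value $t_q^r\cdot l$ of a configuration $(l,q,r)$ is constant along any run with fewer than $T_{k+2}$ cells.

Choose $|r|=2T_k<T_{k+2}$. The rejecting run gives $t_{\mathit{in}}^r=t_{\mathit{rej}}^{r'}$. The first term has the form $Node(Yes,\dots)$ and the second has the form $Node(No,\dots)$, a contradiction. ∎

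For the converse we adapt the construction of a semi-unifier from a bounded machine [KTU93, Dud22], adding labels that record the verdict.

**Lemma 9.** If $w\in L$, then $A_{k+2}$ has evidence of size $O(k+|\Sigma|)$ over $\Phi_w$.

*Proof.* Let $C{\downarrow}$ be the last configuration of the run from $C$, and write $C\approx C'$ when $C{\downarrow}=C'{\downarrow}$. Let $C\triangleleft a$ and $C\triangleright b$ be the results of adding a cell at the far left and at the far right. An *extension* of $C$ results from any number of these operations. Runs persist under extension, so both operations respect $\approx$.

Call $C$ *narrow* if $C\approx(\varepsilon,q,r)$ for some $q,r$. If $C$ is narrow, so is $C\triangleright b$. If all runs have at most $B$ steps, a narrow configuration has at most $2B$ cells on its left.

Take distinct variables $\alpha_C,\beta_C$ for all configurations. Let $\ell(C)$ be $Yes$ if no extension of $C$ reaches $\mathit{rej}$, let it be $No$ if none reaches $\mathit{acc}$, and let it be $\beta_{C\downarrow}$ otherwise. The first two cases are exclusive, because sufficiently long extensions reach an exit. Define

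$$\zeta(C)=\begin{cases}Node\bigl(\ell(C),(\zeta(C\triangleleft a))_{a\in\Sigma}\bigr)&\text{if $C$ is narrow},\\ \alpha_{C\downarrow}&\text{otherwise}.\end{cases}$$

The recursion stops once the left side has more than $2B$ cells, so $\zeta(C)$ is a finite term. The label $\ell(C)$ depends only on the $\approx$-class of $C$, and by induction so does $\zeta(C)$.

Let $\rho_b$ send $\alpha_C$ to $\zeta(C\triangleright b)$ and $\beta_C$ to $\ell(C\triangleright b)$. Constant labels persist under extension, so $\rho_b\ell(C)=\ell(C\triangleright b)$. Moreover,

$$\rho_b\,\zeta(C)=\zeta(C\triangleright b).\tag{1}$$

If $C$ is not narrow, this holds because $C\approx C{\downarrow}$. If $C$ is narrow, it follows by induction, because $C\triangleright b$ is narrow and the two extension operations commute.

Put $\bar t=(\zeta(\varepsilon,q,\varepsilon))_{q\in Q}$, and instantiate $\kappa_7$ by

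$$x_{q,a}\mapsto\zeta(a,q,\varepsilon),\qquad z_{q,b}\mapsto\zeta(\varepsilon,q,b),\qquad y_q\mapsto\ell(\varepsilon,q,\varepsilon).$$

This respects the identified variables, since linked pairs satisfy $(a,p,\varepsilon)\approx(\varepsilon,q,b)$. It also respects the two constants. Indeed, $\ell(\varepsilon,\mathit{rej},\varepsilon)=No$. All sufficiently long extensions of $(\varepsilon,\mathit{in},\varepsilon)$ accept, so no extension rejects and $\ell(\varepsilon,\mathit{in},\varepsilon)=Yes$.

Each $(\varepsilon,q,\varepsilon)$ is narrow, so $\bar h$ becomes $\bar t$. By (1), the instance of $\kappa_7$ is

$$\bigl(Ok(v,\rho_b\bar t\,)\bigr)_{b\in\Sigma}\Rightarrow Ok(S(v),\bar t\,).$$

Let $\bar x$ list the variables of $\bar t$, and put $Good_0(v)=\forall\bar x.\,Ok(v,\bar t\,)$. Every premise above is an instance of $Good_0(v)$. So Lemma 6(2) applies with $z_0=\kappa_6$, $s_0=\lambda a.\,\kappa_7\,a\cdots a$ and $r_0=\lambda a.\,\kappa_5\,a$. ∎

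**Theorem 4 (No elementary simulation).** For every sound checker and every elementary function $g$, there is a judgement $\Phi\vdash e:A$, with $A$ ground, for which the checker accepts no certificate of length at most $g(|\Phi|+|A|+|e|)$.

*Proof.* Suppose not. We may take $g$ to be a fixed tower of exponentials. Given $w$, construct $\Phi_w$ and $A_{k+2}$, and evaluate $g$ using the bound on $|e|$ from Lemma 9. Run the checker on all certificates up to that length.

If $w\in L$, some certificate is accepted, by Lemma 9 and the supposition. If $w\notin L$, none is accepted, by Lemma 8 and soundness. This decides $L$ in elementary time, a contradiction. ∎

**Corollary 2.** No elementary-time translation $(\Phi,A)\mapsto(\Psi,A')$, with $A,A'$ ground and $\Psi$ measured, has both of the following properties.

1. If some $A'[t]$ has a proof tree in $\Psi$, then $A$ has a proof tree in $\Phi$.
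2. If $\Phi\vdash e:A$, then some $A'[t]$ has evidence over $\Psi$ of size elementary in $|\Phi|+|A|+|e|$.

*Proof.* Take trees of clause names as certificates. The checker computes $(\Psi,A')$ and tests by unification whether the certificate underlies a proof tree of some $A'[t]$. It is sound by (1). By (2), Theorem 1 and Lemma 1, every judgement $\Phi\vdash e:A$ has an accepted certificate of elementary size. This contradicts Theorem 4. ∎

## 7. Related Work

*The realizability transformation.* Fu and Komendantskaya [FK16] prove that $F$ preserves provability. Franceschini, Ancona and Komendantskaya [FAK17] prove that such a transformation preserves inductive and coinductive models. These results are qualitative. We know of no earlier lower bound on the size of evidence after the transformation.

*Lengths of proofs.* The non-elementary speed-up from cuts is due to Statman [Sta79] and Orevkov [Ore79], and Lemma 6 adapts Orevkov's argument. Their lower bounds concern cut-free proofs and Herbrand disjunctions. The lower bounds in Theorems 3 and 4 allow arbitrary cuts.

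*Terms in short proofs.* Parikh [Par73] treats the numerals of a proof as unknowns in linear equations, which works for a unary function symbol. For general signatures, Krajíček and Pudlák [KP88] bound term depth in cut-free proofs by unification. They handle cuts by eliminating them, which gives a non-elementary bound. Theorem 1 gives a tight elementary bound for measured programs, in any signature and without counting quantifier inferences. Its last step is the degree method that Strassen [Str73] introduced for arithmetic circuits.

*Semi-unification.* The connection between blocks of quantifier inferences and semi-unification is known from work of Baaz; see [BZ95]. Schubert [Sch00] proves that type inference for first-order logic is undecidable. That result concerns typing a given λ-term, whereas Theorem 4 bounds all other proofs of the same atom from below. Uniformly bounded machines go back to Hooper [Hoo66], and nested counters to Stockmeyer [Sto74]. Kfoury, Tiuryn and Urzyczyn [KTU93] related such machines to semi-unification. Our use of narrow configurations follows Dudenhefner [Dud22].

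## 8. Conclusions

Over a fixed measured program, the height of a provable last argument is at most doubly exponential in the size of the evidence, and this is optimal. The realizability transformation therefore reduces the non-elementary advantage of System **H** over resolution to exactly three exponentials in the worst case, or two for binary programs. The price is a non-elementary increase in the size of some shortest proofs. No elementary-time translation into measured programs that reflects provability avoids this increase.

Theorem 4 has two limitations. Its programs vary with the input, and we do not know whether one fixed program suffices. Its derivations also instantiate long blocks of variables at no cost, so it gives no lower bound in terms of the number of single-quantifier inferences.
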